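# A Convergence Theory for Deep Learning with Optimal Dependence on Data Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for deep ReLU networks require a width polynomial in the number of samples $n$, the depth $L$, and $1/\delta$, where $\delta$ is the distance between the two closest inputs. The exponent of $1/\delta$ is $8$ in the theorem of Allen-Zhu, Li and Song, and $4$ in its improvement by Zou and Gu.

We lower this exponent to $1$ for scalar Lipschitz labels, with the network and initialization of Allen-Zhu, Li and Song. Gradient flow reaches zero loss at width $\widetilde O(n/\delta)$ plus a polynomial that does not involve $\delta$. Arbitrary scalar labels are covered after a fixed affine recoding. For linearly independent inputs, $\delta$ disappears from the width. The proof follows the flow even if it leaves the neighborhood of the initialization.

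For arbitrary labels in $\mathbb R^d$, we show that width $\widetilde O(ndL^5/\delta^3)$ gives linear convergence inside that neighborhood, in polynomial time for a slightly perturbed SGD. Lower bounds show that neither statement holds with a smaller exponent of $1/\delta$.

# 1 Introduction

Randomly initialized ReLU networks fit their training data, although the objective is neither convex nor smooth. Allen-Zhu, Li and Song [1] proved this for networks with $L$ trained layers and $d$ outputs. They assume that the $n$ inputs are pairwise at distance at least $\delta$, and that the width is $\widetilde\Omega(n^{24}L^{12}d/\delta^8)$. Zou and Gu [21], who also train the input layer, reduced the width to $\widetilde\Omega(n^8L^{12}d/\delta^4)$.

Both proofs confine the weights to a small ball around the initialization and show that the gradient is large throughout that ball. We ask:

*How much width does a small separation really cost?*

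*Can training succeed at widths too small for this confinement argument?*

**Motivation.** A single pair of inputs determines $\delta$. One near-duplicate can therefore make the required width arbitrarily large, even when both copies have the same label. Nguyen and Mondelli [15] note a similar insensitivity to labels in their bounds for pyramidal networks, and they leave label-dependent guarantees open.

## 1.1 Our Result

The table compares sufficient widths, ignoring logarithms. Here $\Lambda$ is the Lipschitz constant of the labels and $\gamma$ is the smallest nonzero label magnitude.

| | Labels | Method | Width |
|---|---|---|---|
| [1] | arbitrary | GD | $n^{24}L^{12}d/\delta^8$ |
| [21] | arbitrary | GD | $n^8L^{12}d/\delta^4$ |
| Theorem 1 | scalar, Lipschitz | gradient flow, small-step GD | $n/\delta+\mathsf{poly}(n,L,\Lambda,1/\gamma)$ |
| Corollary 3.1 | scalar, arbitrary, recoded | gradient flow, small-step GD | $n/\delta+\mathsf{poly}(n,L)$ |
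| Theorem 2 | arbitrary | gradient flow, perturbed GD/SGD | $ndL^5/\delta^3$ |

**Our Contributions.**

- If the first-layer features are linearly independent, the limiting loss of gradient flow has only finitely many possible values. This holds at any depth and from any starting point, and it turns approximate fitting into exact fitting (Section 4.1).
- Plain GD fits Lipschitz labels approximately, in polynomial time, with no separation assumption (Section 4.2).
- Back-propagation is stable in a Frobenius ball of radius $\widetilde\Omega(L^{-5/2})$, independent of $n$ and $\delta$ (Section 7).
- The exponents $1$ and $3$ are tight in their respective statements, already for $L=1$ (Section 11).

**What is not proved.** Theorem 1 gives no polynomial bound on the time needed to pass from an approximate fit to an arbitrarily accurate one. The polynomial running time in Theorem 2 uses randomly perturbed gradients. At their much larger widths, [1, 21] need no perturbation and take fewer iterations. Our improvement concerns the width.

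## 1.2 Other Related Works

One wide layer suffices in [13, 15], under special initializations or with a cost exponential in the depth. Noy et al. [16] obtain width $\widetilde O(n^2Ld)$ for a surrogate network with frozen activation patterns.

Several of our tools come from earlier work.

- Bounding the gradient through a full-rank first layer goes back to [14, 15]; see also [6].
- Dana, Pillaud-Vivien and Bach [8] use a nonzero output to certify an active neuron, in shallow networks on nearly orthogonal data. Lyu and Li [12] use homogeneity to bound gradients of classification losses from below. These are the closest precedents for Theorem 4.
- The comparison argument in Theorem 5 follows [5, 11].
- The $\delta^3$ eigenvalue bound in Lemma 6.1(b) is due to Becchetti, Russo and Skorupinski [3], who also study the rank of random features. Its method comes from [17, 18]. We include a proof for completeness.
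- Counting sign changes with nets of sparse vectors is from [1]. The path-length argument appears in [21], and randomized smoothing is classical [9].

# 2 Preliminaries

We use the model of [1]. The inputs $x_1,\dots,x_n$ are unit vectors with last coordinate $1/\sqrt2$. The labels $y_i\in\mathbb R^d$ satisfy $\|y_i\|\le2$.

**Assumption 2.1.** *For some $\delta\in(0,1]$, we have $\|x_i-x_j\|\ge\delta$ whenever $i\ne j$.*

With $\phi(t)=\max\{t,0\}$, the network is
$$h_{i,0}=\phi(Ax_i),\qquad g_{i,\ell}=W_\ell h_{i,\ell-1},\qquad h_{i,\ell}=\phi(g_{i,\ell})\quad(\ell\in[L]),\qquad f_i=Bh_{i,L}.$$
Every hidden layer has width $m$. At initialization all entries are independent, with law $\mathcal N(0,2/m)$ in $A$ and $W_\ell$, and $\mathcal N(0,1/d)$ in $B$. Only $W=(W_1,\dots,W_L)$ is trained.

A superscript $0$ marks values at initialization. We write $H=[h_{1,0},\dots,h_{n,0}]$, a matrix that does not change during training. Unmarked norms are Euclidean or spectral. The letters $c$ and $C$ denote small and large absolute constants. Throughout, $m$ exceeds $n$, $L$, $d$ and a large constant. *With high probability* (w.h.p.) means with probability $1-e^{-\Omega(\log^2m)}$.

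For $\Lambda\ge1$, we call $z=(z_1,\dots,z_n)$ *$\Lambda$-Lipschitz* if $\|z_i\|\le2$ and $\|z_i-z_j\|\le\Lambda\|x_i-x_j\|$ for all $i,j$.

## 2.1 Objective and Gradient

Let $r_i=f_i-y_i$ and $F=\frac12\|r\|^2=\frac12\sum_i\|r_i\|^2$.

A diagonal matrix $D_{i,\ell}$ is *admissible* if its entries are $1$ where $g_{i,\ell}>0$, are $0$ where $g_{i,\ell}<0$, and lie in $[0,1]$ elsewhere. Given admissible matrices, put
$$G_{i,\ell}=BD_{i,L}W_L\cdots D_{i,\ell+1}W_{\ell+1}D_{i,\ell},\qquad J_iU=\sum_\ell G_{i,\ell}U_\ell h_{i,\ell-1}.$$
Back-propagation returns $\sum_iJ_i^\top r_i$. Let $\partial F(W)$ be the convex hull of these vectors over all admissible choices.

The first block of any $\nabla\in\partial F(W)$ is $\sum_i\bar G_i^\top r_ih_{i,0}^\top$, where $\bar G_i$ is a convex combination of admissible matrices $G_{i,1}$. Hence
$$\|\nabla\|_F^2\ \ge\ \sigma_{\min}(H)^2\sum_i\|\bar G_i^\top r_i\|^2.\tag{2.1}$$

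A *gradient flow* is a locally absolutely continuous curve with $W(0)=W^0$ and $-\dot W\in\partial F(W)$ almost everywhere. The next fact is standard; see [2, 4].

**Fact 2.2.**

*(a) Along any absolutely continuous curve, for almost every $t$, we have $\dot f_i=J_i\dot W$ for all admissible choices.*

*(b) Gradient flows exist for all time. They satisfy $\dot F=-\|\dot W\|_F^2$ and $\|W(t)-W^0\|_F^2\le tF(W^0)$.*

*(c) If every gradient flow has $F\to0$, then for each $\varepsilon>0$, GD with any sufficiently small step reaches $F\le\varepsilon$.*

*Proof.* An absolutely continuous function has derivative zero almost everywhere on its zero set. Thus $\dot h_{i,\ell}=D_{i,\ell}\dot g_{i,\ell}$ for every admissible choice, which gives (a) and the formula for $\dot F$. Cauchy–Schwarz gives the distance bound, which excludes blow-up.

The map $\partial F$ is upper semicontinuous with compact convex values. As the step tends to zero, the interpolated GD iterates therefore have subsequences converging locally uniformly to gradient flows [2, Chapter 2]. This proves existence. If (c) failed, such a limit would have $F\ge\varepsilon$ forever. ∎

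# 3 Our Results and Techniques

Assumption 2.1 is in force in this section.

**Theorem 1** (linear dependence on $1/\delta$). *Let $d=1$, and let $\gamma\in(0,1]$ satisfy $|y_i|\ge\gamma$ for every nonzero label. Suppose $\|y-z\|\le\gamma/2$ for some $\Lambda$-Lipschitz $z$. If*
$$m\ \ge\ C\,\frac{n+\log^2m}{\delta}+\mathsf{poly}(n,L,\Lambda,1/\gamma),$$
*then w.h.p. every gradient flow satisfies $F(W(t))\to0$. Consequently, for every $\varepsilon>0$, GD with a small enough step reaches $F\le\varepsilon$. If the inputs are linearly independent, the first term in the width can be dropped.*

**Corollary 3.1.** *In the following two cases, the polynomial in Theorem 1 simplifies.*

*(a) If the labels lie in $\{-1,0,1\}$ and differently labeled inputs are at distance at least $\Delta\le1$, it is $\mathsf{poly}(n,L,1/\Delta)$.*

*(b) If arbitrary labels $y_i\in[-1,1]$ are recoded as $1+y_i/(4\sqrt n)$, it is $\mathsf{poly}(n,L)$.*

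For (a), take $z=y$, $\Lambda=2/\Delta$ and $\gamma=1$. For (b), take $z\equiv1$ and $\gamma=3/4$. The recoding depends on neither the inputs nor the initialization, and an exact fit to the recoded labels decodes to an exact fit to the original ones.

The next theorem places no condition on the labels. Put
$$\lambda=\frac{\delta^3}{\log^{3/2}(2n)},\qquad\mu=\frac{c\lambda m}{d},\qquad\rho_0=2\sqrt n\log m.$$
*Perturbed SGD* with step $\eta$ runs in phases of $N=\lceil20/(\eta\mu)\rceil$ iterations. In phase $j=0,1,\dots$, each iteration draws a uniform batch $S$ of size $b\in[n]$, and a uniform point $Z$ in the Frobenius ball of radius $2^{-j}\rho_0/(100m^2)$. It then updates
$$W\leftarrow W-\eta\,\frac nb\sum_{i\in S}(J_i^\top r_i)(W+Z).$$

**Theorem 2** (cubic dependence on $1/\delta$). *Suppose $m\ge CndL^5\lambda^{-1}\log^9m$. W.h.p. over the initialization, the following hold.*

*(a) Every gradient flow satisfies $F(W(t))\le e^{-2\mu t}F(W^0)$ and $\|W(t)-W^0\|_F\le L^{-5/2}$.*

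*(b) For any $\eta\le m^{-12}$ and any batch size, perturbed SGD has $F\le4^{-j}\rho_0^2$ after $j$ phases, except with probability $je^{-m}$.*

With $\eta=m^{-12}$, part (b) reaches loss $\varepsilon$ in $\mathsf{poly}(m)\log(1/\varepsilon)$ iterations.

**Theorem 3** (both exponents are tight). *Let $L=d=1$.*

*(a) If $m\log^8m\le\delta^{-3}$, there are three $\delta$-separated inputs with labels in $\{0,1\}$ such that, with probability at least $0.9$, every gradient flow has $F\ge1/12$ until it leaves the ball $\|W-W^0\|_2\le1$.*

*(b) If $m\le c/\delta$, there are four $\delta$-separated inputs with $1$-Lipschitz labels in $[\frac12,\frac32]$ such that, with probability at least $1/m$, every gradient flow has $F\ge\delta^2/8$ forever.*

Part (a) shows that no theorem confining the flow to a neighborhood of the initialization can have an exponent below $3$. Part (b) shows that Theorem 1, at its stated confidence, fails with any exponent below $1$.

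# 4 Conceptual Messages and Technical Theorems

Theorem 1 rests on two separate facts.

## 4.1 The Limiting Loss Is Quantized

The first fact is deterministic. It uses the rank of $H$ but not its condition number.

**Theorem 4** (quantization). *Let $d=1$, and let $A$, $B$ and $W^0$ be arbitrary. If $H$ has rank $n$, then for every gradient flow there is a set $I\subseteq[n]$ with*
$$\lim_{t\to\infty}F(W(t))=\frac12\sum_{i\in I}y_i^2.$$

The limiting loss is what one would obtain by fitting some samples exactly and outputting zero on the others.

## 4.2 Approximate Fitting Needs No Separation

**Theorem 5** (no separation). *Let $d$ be arbitrary, and do not assume Assumption 2.1. Fix a $\Lambda$-Lipschitz $z$ and $\varepsilon\in(0,1]$. If $m\ge\mathsf{poly}(n,L,d,\Lambda,1/\varepsilon)$, then w.h.p. every gradient flow reaches*
$$\|r\|\le\|y-z\|+\varepsilon.$$
*So does GD with step $\eta=c\varepsilon d/(n^{3/2}Lm\log m)$, within $\mathsf{poly}(n,L,d,\Lambda,1/\varepsilon,\log m)$ iterations.*

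**Back to Theorem 1.** By Lemma 6.1(a), $H$ has rank $n$ w.h.p. Theorem 5 with $\varepsilon=\gamma/4$, together with monotonicity of the loss, gives $\lim F<\gamma^2/2$. The set $I$ in Theorem 4 therefore contains only samples with label zero, and $\lim F=0$. Fact 2.2(c) gives the statement about GD. ∎

# 5 Proof Overview

**Step 1: the frozen layer.** We need three properties of $H$. Full rank costs width $\widetilde O(n/\delta)$. A lower bound of order $\lambda$ on $\sigma_{\min}(H)^2$ costs $\widetilde O(n/\delta^3)$. Approximating the indicators of clusters costs a width that depends only on $n$ and the distance between clusters.

**Step 2: stability.** We treat all $mL$ neurons together and bound the total number of sign changes by roughly $m/\sqrt L$. On any set of that size, the influence of sign changes on one another is a contraction. One linear system then controls the forward pass, and its transpose controls the backward pass.

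**Step 3: inside the ball.** In (2.1), the samples interact only through the fixed matrix $H$. Stability for each sample separately therefore gives Theorem 2. For Theorem 5, we compare the trajectory with a point that fits one representative of each cluster.

**Step 4: outside the ball.** Homogeneity bounds $\|\bar G_i\|$ from below by a multiple of $|f_i|/\|W_1\|$. The weights grow at most like $\sqrt t$, and $\int dt/(1+t)$ diverges. This gives Theorem 4.

# Detailed Proofs

- Sections 6 and 7 treat initialization and stability.
- Sections 8 and 9 prove Theorems 4 and 5.
- Sections 10 and 11 prove Theorems 2 and 3.

## 6 Properties at Random Initialization

By [1, Lemma 7.1], all $\|h^0_{i,\ell}\|$ lie in $[\frac12,2]$ with probability $1-O(nL)e^{-\Omega(m/L)}$. We always work on this event. Gaussian concentration gives, w.h.p. and for all $i,j$,
$$\begin{gathered}\|W_1^0\|\le4,\qquad\|h_{i,0}-h_{j,0}\|\le2\|x_i-x_j\|,\\ \|f_i^0\|\le\log m,\qquad\|f_i^0-f_j^0\|\le\|h^0_{i,L}-h^0_{j,L}\|\log m.\end{gathered}\tag{6.1}$$

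### 6.1 The Frozen Layer

For $\Delta\in(0,1]$, join two samples if their inputs are within distance $\Delta$. We call the connected components *$\Delta$-clusters*. Each has diameter at most $n\Delta$.

**Lemma 6.1.** *Each of the following holds w.h.p.*

*(a) Under Assumption 2.1, $H$ has rank $n$ if $m\ge C(n+\log^2m)/\delta$. For linearly independent inputs, $m\ge C(n+\log^2m)$ suffices.*

*(b) Under Assumption 2.1, $\sigma_{\min}(H)^2\ge c\lambda$ if $m\ge Cn\lambda^{-1}\log^4m$.*

*(c) Fix $\Delta$. For each $\Delta$-cluster $\mathcal C$ there is $u_{\mathcal C}\in\mathbb R^m$ such that, for all $i$,*
$$\|u_{\mathcal C}\|\le\mathsf{poly}(n/\Delta),\qquad|\langle u_{\mathcal C},h_{i,0}\rangle-\mathbb 1_{i\in\mathcal C}|\le\mathsf{poly}(n/\Delta)\,\frac{\log m}{\sqrt m}.$$

*Proof.* Write a row of $A$ as $\sqrt{2/m}\,a$, with $a$ standard Gaussian. Separating the last coordinate gives $\langle a,x_i\rangle=p_i+t$. Here $t\sim\mathcal N(0,\frac12)$ is independent of $p$, each $p_i\sim\mathcal N(0,\frac12)$, and $p_i-p_j\sim\mathcal N(0,\|x_i-x_j\|^2)$.

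(a) Fix a nonzero $v\in\mathbb R^n$ with support of size $k$. Call an index $i$ in the support *isolated* if $|p_i|\le2$ and $|p_i-p_j|\ge\delta/(4k)$ for all other $j$ in the support. By a union bound, each index is isolated with probability at least $1/2$.

For isolated $i$, the function $t\mapsto\sum_jv_j\phi(p_j+t)$ is affine on each of the two intervals of length $\delta/(8k)$ adjacent to $-p_i$. The two slopes differ, so the function is nonzero almost everywhere on at least one of them. These intervals lie in $[-3,3]$ and do not overlap for different $i$. Hence
$$\Pr\Big[\sum_jv_j\phi(\langle a,x_j\rangle)\ne0\Big]\ge c\delta.$$
For linearly independent inputs this probability is at least $1/2$, by the symmetry $a\mapsto-a$ and the identity $\phi(u)-\phi(-u)=u$.

Now expose the rows of $H$ one at a time. While their common kernel is nontrivial, the next row lowers its dimension with at least this probability. A Chernoff bound finishes the proof.

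(b) We have $\mathbb E\langle h_{i,0},h_{j,0}\rangle=\kappa(\langle x_i,x_j\rangle)$, where [7]
$$\kappa(\cos\vartheta)=\cos\vartheta+(\sin\vartheta-\vartheta\cos\vartheta)/\pi.\tag{6.2}$$
Thus $\kappa(0)=1/\pi$, $\kappa'(0)=1/2$ and $\kappa''(u)=1/(\pi\sqrt{1-u^2})$. All Taylor coefficients of $\kappa$ are nonnegative, and the coefficient of $u^{2k}$ is at least $ck^{-5/2}$.

For $i\ne j$ we have $0\le\langle x_i,x_j\rangle\le1-\delta^2/2$. If $k\ge\delta^{-2}\log(2n)$, Gershgorin's theorem gives $[\langle x_i,x_j\rangle^{2k}]_{i,j}\succeq I/2$. All other entrywise powers are positive semidefinite. Summing over $k$ gives $\mathbb E H^\top H\succeq c\lambda I$.

Discard the rows with $\max_i|\langle a,x_i\rangle|>\log m$. This changes the expectation by $e^{-\Omega(\log^2m)}$ and leaves independent positive semidefinite summands of norm at most $R=2n\log^2m/m$. By the matrix Chernoff bound [20], their sum retains half the least eigenvalue of its expectation, except with probability $ne^{-c\lambda/R}$.

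(c) Let $E$ be the event that $|p_i|\le\sqrt{\log(8n)}$ for all $i$, and that $|p_i-p_j|\ge\Delta/(2n^2)$ for all pairs in different clusters. A union bound gives $\Pr[E]\ge1/2$.

On $E$, take the indicator of the $\Delta/(4n^2)$-neighborhood of $\{p_i:i\in\mathcal C\}$ and mollify it at radius $\Delta/(8n^2)$. The resulting function $\psi$ satisfies $\psi(p_i)=\mathbb 1_{i\in\mathcal C}$ and $|\psi''|\le Cn^4/\Delta^2$. Define
$$w(a)=\frac{\mathbb 1_E}{\Pr[E]}\,\sqrt\pi\,e^{t^2}\psi''(-t).$$
On the support of $\psi''(-t)$ we have $e^{t^2}\le Cn^2$, so $|w|\le\mathsf{poly}(n/\Delta)$.

Since $\int\psi''(-t)\phi(p+t)\,dt=\psi(p)$, integrating over $t$ first gives $\mathbb E[w(a)\phi(\langle a,x_i\rangle)]=\mathbb 1_{i\in\mathcal C}$. Set $(u_{\mathcal C})_k=w(a_k)/\sqrt{2m}$. Then $\langle u_{\mathcal C},h_{i,0}\rangle$ is an average of $m$ independent subgaussian variables with this mean. ∎

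### 6.2 Intermediate Layers

Fix a sample, and drop its index and the superscript $0$. Index the trained neurons by $[L]\times[m]$. Define $\Phi\in\mathbb R^{mL\times mL}$ and $\Psi\in\mathbb R^{d\times mL}$ by the blocks
$$\Phi_{b,a}=W_bD_{b-1}W_{b-1}\cdots D_{a+1}W_{a+1}\quad(b>a),\qquad\Psi_a=BD_LW_L\cdots D_{a+1}W_{a+1},$$
with $\Phi_{b,a}=0$ for $b\le a$ and $\Psi_L=B$. A subscript $S$ restricts to a set of neurons, which may meet many layers.

**Lemma 6.2.** *Let $0<\theta\le1/8$ and $m\ge CdL\theta^{-2}\log^4m$. Put $M_1=CL^{1/4}\sqrt{\log m}$ and $M_2=C\theta^{-1}\sqrt L\log m$. There is an integer $s=\Theta\big(\theta^2m/(\sqrt L\log m)\big)$ such that w.h.p., for all layers $a,b$ and all sets $S,S'$ of at most $s$ neurons:*

*(a) $\|\Phi_{S,S'}\|\le4\theta$, $\ \|\Phi_{S,a}\|\le M_1$, $\ \|\Phi_{b,S}\|\le M_1$ and $\|\Phi_{b,a}\|\le M_2$.*

*(b) $\|\Psi_S\|\le C\theta L^{-1/4}\sqrt{m/d}$ and $\|\Psi_a\|\le C\sqrt{m\log m/d}$.*

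*(c) If $|S|=s$, then $\|g_S\|\ge c\theta^3L^{-7/4}\log^{-3/2}m$.*

*(d) $\|G_1^\top v\|\ge\sigma\|v\|$ for all $v\in\mathbb R^d$, where $\sigma=c\sqrt{m/d}$.*

*Proof.* Let $K=L/\theta^2$, $s_0=\lfloor cm/(K\log m)\rfloor$ and $s=\lceil\sqrt L\rceil s_0$. Note that $s_0\ge d\log^2m$.

**A fixed vector.** Fix an $s_0$-sparse unit vector $v\in\mathbb R^{mL}$. Put $q_0=0$ and $q_\ell=D_\ell W_\ell q_{\ell-1}+v_\ell$. Then $(\Phi v)_\ell=W_\ell q_{\ell-1}$ and $\Psi v=Bq_L$. Expose the layers in order, stopping if $\|q_\ell\|>2$ or $h_\ell=0$.

Given the earlier layers, $\zeta=D_\ell W_\ell q_{\ell-1}$ has independent coordinates of subgaussian norm $O(m^{-1/2})$. The sign symmetry of each row gives $\mathbb E\zeta_k^2=\|q_{\ell-1}\|^2/m$, and hence $|\mathbb E\zeta_k|\le2/\sqrt m$. Therefore
$$\|q_\ell\|^2-\|q_{\ell-1}\|^2=\|v_\ell\|^2+2\langle v_\ell,\mathbb E\zeta\rangle+Y_\ell,$$
where $Y_\ell$ is a martingale difference whose conditional moment generating function at $t$ is at most $e^{Ct^2/m}$ for $|t|\le cm$.

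All partial sums of the $Y_\ell$ lie in $[-\frac14,\frac14]$, except with probability $2e^{-cm/L}$. The middle terms total at most $4\|v\|_1/\sqrt m\le\frac14$ in absolute value. So
$$\Big|\|q_\ell\|^2-\sum_{a\le\ell}\|v_a\|^2\Big|\le\tfrac12\qquad\text{for all }\ell,\tag{6.3}$$
and the norm never triggers the stopping rule.

**Parts (a) and (b).** For a fixed unit vector $u$, the stopped sum $\sum_\ell\langle u_\ell,W_\ell q_{\ell-1}\rangle$ has conditionally Gaussian increments of total variance at most $8/m$. Thus $|u^\top\Phi v|\le K^{-1/2}$, except with probability $4e^{-cm/K}$. For a fixed unit $u'\in\mathbb R^d$, the independence of $B$ likewise gives $|u'^\top\Psi v|\le\sqrt{m/(dK)}$.

Take $\frac14$-nets on all supports of size $s_0$ and on the unit sphere of $\mathbb R^d$. There are $e^{O(s_0\log m)}$ pairs, so a union bound applies when the constant in $s_0$ is small. It follows that every $s_0\times s_0$ submatrix of $\Phi$ has norm at most $2/\sqrt K$. Also, every $s_0$ columns of $\Psi$ form a matrix of norm at most $2\sqrt{m/(dK)}$.

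A matrix made of $p\times p'$ blocks has norm at most $\sqrt{pp'}$ times its largest block norm. A set of $s$ neurons splits into at most $2\sqrt L$ pieces of size $s_0$, and a layer splits into $O(K\log m)$ such pieces. This gives (a) and (b).

**Part (c).** Let $\tau=s/(8mL)$. Given the earlier layers, the neurons of a layer are independent, and each has $|g_{\ell,k}|\le\tau/\sqrt m$ with probability at most $2\tau$. By comparison with a binomial variable, w.h.p. at most $s/2$ neurons do so. Hence $\|g_S\|\ge\tau\sqrt{s/(2m)}$.

**Part (d).** Write $G_1=BP$, where $P$ is independent of $B$ and $\|P\|\le M_2$. W.h.p. at least $m/3$ neurons of layer $1$ are active. Applying (6.3) to all coordinate vectors of that layer gives $\|P\|_F^2\ge m/6$. Gordon's inequality [10] and Gaussian concentration give, w.h.p.,
$$\sqrt d\min_{\|v\|=1}\|P^\top B^\top v\|\ \ge\ \|P\|_F-\|P\|(1+\sqrt d+\log m)\ \ge\ c\sqrt m.\qquad∎$$

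## 7 Stability against Adversarial Weight Perturbations

**Lemma 7.1.** *Let $\theta$ and $m$ be as in Lemma 6.2, and put $\omega(\theta)=c\theta^3L^{-5/2}\log^{-2}m$. W.h.p., for all $W$ with $\|W-W^0\|_F\le\omega(\theta)$, all $i,\ell$ and all admissible choices,*
$$\|h_{i,\ell}-h_{i,\ell}^0\|\le\theta,\qquad\|G_{i,\ell}-G_{i,\ell}^0\|\le C\theta\sqrt{m\log m/d}.$$
*Consequently, $\|J_i\|\le C\sqrt{Lm\log m/d}$ and $\|J_i-J_i^0\|\le C\theta\sqrt{Lm\log m/d}$.*

*Proof.* We work on the event of Lemma 6.2 for every sample, and drop the index $i$. Put $\omega=\omega(\theta)$, $W'=W-W^0$ and $g'=g-g^0$. Call a neuron *flipped* if $g_{\ell,k}\,g^0_{\ell,k}\le0$. The matrices $D$ and $D^0$ agree on all other neurons.

**Forward pass.** Let $e_\ell=W'_\ell h_{\ell-1}$ and $\chi_\ell=(D_\ell-D_\ell^0)g_\ell$. The vector $\chi$ is supported on flipped neurons. On those neurons, $|\chi|\le|g'|$ and $|g^0|\le|g'|$ coordinatewise. Unrolling $g'_\ell=W_\ell^0(D^0_{\ell-1}g'_{\ell-1}+\chi_{\ell-1})+e_\ell$ gives
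$$g'=e+\Phi(D^0e+\chi).\tag{7.1}$$

We show by induction on $\ell$ that layers $1,\dots,\ell$ contain fewer than $s$ flipped neurons, and that $\|g'_\ell\|\le\theta$. The hypothesis for the earlier layers gives $\|h_a\|\le3$ for $a<\ell$, so $\sum_{a\le\ell}\|e_a\|\le3\sqrt L\,\omega$. For any set $S$ of at most $s$ neurons in layers up to $\ell$, equation (7.1) yields
$$\|g'_S\|\le3(1+M_1)\sqrt L\,\omega+\tfrac12\|\chi_{<\ell}\|.$$
First take $S$ to be the flipped neurons below layer $\ell$. This gives $\|\chi_{<\ell}\|\le X$, where $X=6(1+M_1)\sqrt L\,\omega$. Hence $\|g'_S\|\le X$ for every $S$ as above.

If $s$ neurons up to layer $\ell$ were flipped, they would satisfy $\|g_S^0\|\le X$. This contradicts Lemma 6.2(c) when the constant in $\omega$ is small. Finally,
$$\|g'_\ell\|\le3(1+M_2)\sqrt L\,\omega+M_1X\le C\theta^{-1}L\omega\log m\le\theta.$$
This closes the induction, and $\|h_\ell-h_\ell^0\|\le\|g'_\ell\|\le\theta$.

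**Backward pass.** Fix a unit vector $v\in\mathbb R^d$. Put $\beta_L=B^\top v$ and $\beta_{\ell-1}=W_\ell^\top D_\ell\beta_\ell$, so that $G_\ell^\top v=D_\ell\beta_\ell$. Define
$$\tilde\chi_\ell=(D_\ell-D^0_\ell)\beta_\ell,\qquad\tilde e_{\ell-1}=W_\ell'^\top D_\ell\beta_\ell,\qquad\tilde e_L=0.$$
Unrolling the recursion gives
$$\beta=\Psi^\top v+\tilde e+\Phi^\top(D^0\tilde e+\tilde\chi).$$
Let $M=\max_{\ell\in[L]}\|\beta_\ell\|$, so that $\sum_\ell\|\tilde e_\ell\|\le\sqrt L\,\omega M$. Restricting the identity to the flipped neurons gives
$$\|\tilde\chi\|\le C\theta L^{-1/4}\sqrt{m/d}+(1+M_1)\sqrt L\,\omega M+\tfrac12\|\tilde\chi\|.$$
Restricting it to layer $\ell$ then gives
$$\|\beta_\ell-\Psi_\ell^\top v\|+\|\tilde\chi\|\le(1+M_2)\sqrt L\,\omega M+(1+M_1)\|\tilde\chi\|\le C\theta\sqrt{m\log m/d}+\theta M.$$
Together with Lemma 6.2(b), this forces $M\le C\sqrt{m\log m/d}$. The bound on $G_\ell$ follows from
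$$(G_\ell-G_\ell^0)^\top v=\tilde\chi_\ell+D_\ell^0(\beta_\ell-\Psi_\ell^\top v).$$
The bounds on $J_i$ follow by Cauchy–Schwarz over the layers. ∎

## 8 Theorem 4: Quantization of the Limiting Loss

*Proof of Theorem 4.* Admissible matrices satisfy $D_{i,\ell}\,g_{i,\ell}=h_{i,\ell}$. Hence $G_{i,1}g_{i,1}=f_i$, and the same holds for the convex combination $\bar G_i$. Therefore
$$|f_i|\le\|\bar G_i\|\,\|W_1\|\,\|h_{i,0}\|.$$
Insert this into (2.1), and use $\|W_1(t)\|\le\|W_1^0\|+\sqrt{tF(W^0)}$. Since $\sigma_{\min}(H)>0$, there is a finite $C_0$, independent of $t$, such that
$$\sum_ir_i^2f_i^2\le C_0(1+t)\|\dot W\|_F^2\qquad\text{for almost every }t.$$
By Fact 2.2(b),
$$\int_0^\infty\frac{\sum_ir_i^2f_i^2}{1+t}\,dt\le C_0F(W^0)<\infty.$$
So there are times $t_k\to\infty$ at which $r_if_i\to0$ for all $i$.

The outputs are bounded, because the loss does not increase. Along a subsequence, each $f_i$ therefore converges to $y_i$ or to $0$. Let $I$ be the set of samples whose outputs converge to $0$. The loss tends to $\frac12\sum_{i\in I}y_i^2$ along this subsequence, and by monotonicity along the whole flow. ∎

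## 9 Theorem 5: Approximate Fitting without Separation

*Proof of Theorem 5.* Let $Q$ denote a polynomial in $n,L,d,\Lambda,1/\varepsilon$ and $\log m$ that may change from line to line. Put
$$\theta=\frac{c\varepsilon}{\sqrt n\log^2m},\qquad\Delta=\frac{\omega(\theta)}{16n\Lambda},$$
and abbreviate $G_i=G^0_{i,1}$.

**Samples in one cluster behave alike.** Let $i$ and $j$ lie in the same $\Delta$-cluster. Perturb only the first trained layer, by
$$W_1'=W_1^0(h_{i,0}-h_{j,0})\,h_{j,0}^\top/\|h_{j,0}\|^2.$$
By (6.1), $\|W_1'\|_F\le16n\Delta\le\omega(\theta)$. In layers $1,\dots,L$, the perturbed network on $x_j$ has exactly the pre-activations of the initial network on $x_i$. Lemma 7.1, (6.1) and the Lipschitz condition therefore give
$$\|G_i-G_j\|\le C\theta\sqrt{m\log m/d},\qquad\|f_i^0-f_j^0\|\le\theta\log m,\qquad\|z_i-z_j\|\le\theta.\tag{9.1}$$

**A comparison point.** Choose a representative $j(\mathcal C)$ of each cluster. By Lemma 6.2(d), each $G_j$ has a right inverse $G_j^+$ of norm at most $C\sqrt{d/m}$. Let $U$ be zero outside the first layer, with
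$$U_1=\sum_{\mathcal C}G^+_{j(\mathcal C)}\big(z_{j(\mathcal C)}-f^0_{j(\mathcal C)}\big)u_{\mathcal C}^\top.$$
Lemma 6.1(c) gives $\|U\|_F\le Q/\sqrt m$. If $j$ represents the cluster of $i$, the same lemma shows that $J_i^0U$ is within $Q/\sqrt m$ of $G_iG_j^+(z_j-f_j^0)$. By (9.1),
$$\|f_i^0+J_i^0U-z_i\|\le C\theta\log^{3/2}m+\frac Q{\sqrt m}\le\frac{\varepsilon}{4\sqrt n}.\tag{9.2}$$

**Approximate convexity.** Let $W^*=W^0+U$. Apply Lemma 7.1 again, with $\theta'=m^{-1/7}$. Our width assumption gives $\omega(\theta')\ge2\|U\|_F$.

Suppose $\|W-W^*\|_F\le\|U\|_F$. Along the segment from $W^0$ to $W$ we have $\|J_i-J_i^0\|\,\|U\|_F\le Qm^{-1/7}$. Integrating along the segment by Fact 2.2(a), and using (9.2),
$$\big\|J_i(W-W^*)-(f_i-z_i)\big\|\le\frac\varepsilon{4\sqrt n}+Qm^{-1/7}\le\frac\varepsilon{2\sqrt n},$$
where $J_i$ and $f_i$ are evaluated at $W$. So every $\nabla\in\partial F(W)$ satisfies
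$$\langle\nabla,W-W^*\rangle\ge\|r\|\big(\|r\|-\|y-z\|-\varepsilon/2\big).$$
Since $\|y-z\|\le4\sqrt n$, the right side is at least $\varepsilon\|r\|^2/(10\sqrt n)$ whenever $\|r\|>\|y-z\|+\varepsilon$.

**Conclusion.** Until the target is reached, a gradient flow decreases $\|W-W^*\|_F^2$ at rate at least $\varepsilon^3/(5\sqrt n)$. It therefore remains in the region considered, and it reaches the target in finite time.

For GD, Lemma 7.1 gives $\|\nabla\|_F^2\le C(nLm\log m/d)\|r\|^2$. With the stated step, each iteration before the target decreases $\|W-W^*\|_F^2$ by at least $\eta\varepsilon^3/(10\sqrt n)$. This quantity starts below $Q/m$, so at most $Q$ iterations are needed. ∎

## 10 Theorem 2: Convergence Rate for Arbitrary Labels

Take $\theta=c/\sqrt{\log m}$ in Lemma 7.1. In the ball of radius $\omega=cL^{-5/2}\log^{-7/2}m$ we then have
$$\|G_{i,1}-G^0_{i,1}\|\le\sigma/2,\tag{10.1}$$
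with $\sigma$ as in Lemma 6.2(d). By Lemma 6.1(b), we may fix the constant in $\mu$ so that $\sigma\,\sigma_{\min}(H)\ge4\sqrt\mu$. By (6.1), $\|r(W^0)\|\le\rho_0$. The width assumption gives $1\le\mu\le m$ and
$$20\rho_0/\sqrt\mu\le\omega.\tag{10.2}$$

*Proof of Theorem 2(a).* Inside the ball, (2.1) and (10.1) give $\|\dot W\|_F\ge\sqrt\mu\,\|r\|$. While $r\ne0$,
$$-\frac d{dt}\|r\|=\frac{\|\dot W\|_F^2}{\|r\|}\ge\sqrt\mu\,\|\dot W\|_F\ge\mu\|r\|.$$
The first inequality bounds the length of the path by $\rho_0/\sqrt\mu$, so the flow never leaves the ball. The second gives the rate. ∎

*Proof of Theorem 2(b).* Consider a phase that starts at $V$ with $\|r(V)\|\le\rho=2^{-j}\rho_0$. We show that, except with probability $e^{-m}$, it moves at most $6\rho/\sqrt\mu$ and ends with $\|r\|\le\rho/2$.

Stop the phase early if $\|r\|>2\rho$ or $\|W-V\|_F>7\rho/\sqrt\mu$. By induction over the phases and (10.2), all points used below lie in the ball.

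**The smoothed objective.** Let $\xi=\rho/(100m^2)$ be the radius of the perturbation, and let $\widetilde F(W)=\mathbb EF(W+Z)$. By Lemma 7.1, $r$ is $m^2$-Lipschitz in the ball, and a stochastic gradient has norm at most $m^2\|r\|$. Thus the perturbation changes $r$ by at most $\rho/100$, and
$$\Big|\sqrt{2\widetilde F}-\|r\|\Big|\le\rho/100.\tag{10.3}$$

By Fact 2.2(a) and Fubini's theorem, back-propagation returns the true gradient at almost every point. The update direction is therefore $\nabla\widetilde F+\nu$, where $\nu$ is a martingale difference of norm at most $5m^2\rho$.

The uniform laws on two balls of radius $\xi$, with centers at distance $u$, are within total variation $m^2Lu/\xi$. Each step is shorter than $\xi$. Hence $\nabla\widetilde F$ is $Cm^7$-Lipschitz along each step.

The first block of $\nabla\widetilde F$ is $\sum_i\mathbb E[G_{i,1}^\top r_i]\,h_{i,0}^\top$. By (10.1), whenever $\|r(W)\|\ge\rho/4$,
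$$\|\nabla\widetilde F(W)\|_F\ge\sigma_{\min}(H)\Big(\sigma\|\mathbb Er\|-\frac\sigma2\,\mathbb E\|r\|\Big)\ge\sqrt\mu\,\|r(W)\|.\tag{10.4}$$

**One phase.** A Hilbert-space martingale with $N$ increments of norm at most $a$ stays within distance $ua\sqrt N$ of its start, except with probability $2e^{-u^2/2}$ [19]. Apply this with $u=C\sqrt m$ to the stopped sums $\sum\nu$ and $\sum\langle\nabla\widetilde F,\nu\rangle$.

Since $\eta N\le21/\mu$, the noise displaces the iterates by at most $\rho/\sqrt\mu$. In the descent inequality for $\widetilde F$, the noise and the second-order terms together contribute at most
$$C\big(\sqrt\eta\,m^{9/2}+\eta m^{11}\big)\rho^2\le\rho^2/100.$$
So, for all $t\le t'$ up to the stopping time,
$$\widetilde F(W^{(t')})\le\widetilde F(W^{(t)})-\eta\sum_{t\le k<t'}\|\nabla\widetilde F(W^{(k)})\|_F^2+\rho^2/100.\tag{10.5}$$

Taking $t=0$ and using (10.3) gives $\|r\|\le1.1\rho$ and $\eta\sum\|\nabla\widetilde F\|_F^2\le\rho^2$. By Cauchy–Schwarz, the displacement is at most $\sqrt{\eta N}\rho+\rho/\sqrt\mu\le6\rho/\sqrt\mu$. Thus the phase is never stopped early.

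Since $\eta N\mu/16>1$, inequality (10.4) shows that some iterate has $\|r\|<\rho/4$. Applying (10.5) from that iterate, the final residual is at most
$$\big(\sqrt{0.26^2+0.02}+0.01\big)\rho<\rho/2.\qquad∎$$

## 11 Theorem 3: Lower Bounds

Both parts use the inputs
$$x_i=\tfrac1{\sqrt2}\big(\cos2i\delta,\ \sin2i\delta,\ 1\big),\qquad i\le4.$$
The hypotheses force $\delta$ to be small, so the pairwise distances lie in $[\delta,6\delta]$. Write $h_i=h_{i,0}$ and $\ell=\log m$. Let $w_k$ be the rows of $W$, and put $g_{ik}=\langle w_k,h_i\rangle$ and
$$u(t)=-\int_0^t\sum_ir_ih_i.$$
A row that is strictly active on all samples moves with velocity $B_k\dot u$. A row that is strictly inactive on all samples does not move.

*Proof of Theorem 3(a).* Use three inputs with labels $(0,1,0)$, and let $v=(1,-2,1)$. By (6.2),
$$\mathbb E\|Hv\|^2=\Big\|\sum_iv_ix_i\Big\|^2+O(\delta^3)=O(\delta^3).$$
Put
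$$\tau=\delta+\frac{\ell^2}{\sqrt m},\qquad S=\Big\{k:|g^0_{1k}|\le\frac{3\ell\tau}{\sqrt m}\Big\},\qquad\beta=\sum_{k\notin S,\ g^0_{1k}>0}B_k^2.$$
By Markov's inequality and standard tail bounds, with probability at least $0.9$ we have (6.1) and
$$\|Hv\|\le C\delta^{3/2},\quad|B_k|\le\ell,\quad|g^0_{ik}-g^0_{jk}|\le\frac{\ell\delta}{\sqrt m},\quad|S|\le C\ell\tau m,\quad\frac m4\le\beta\le m.$$

Follow the flow until either $\|W-W^0\|_F=2$ or $\max_i|\langle u,h_i\rangle|=\tau/\sqrt m$. During this time, rows outside $S$ keep their signs.

A row in $S$ satisfies $\min_ig_{ik}\le5\ell\tau/\sqrt m$. Indeed, it begins any fully active stretch with this minimum at most $3\ell\tau/\sqrt m$, and during the stretch each $g_{ik}$ changes by at most $2\ell\tau/\sqrt m$. Since $\|h_i-h_j\|\le C\delta$, we obtain
$$\phi(g_{ik})\le6\ell\tau/\sqrt m+C\delta\|w_k-w_k^0\|\qquad(k\in S).$$
Summing over the rows gives $f_i-f_i^0=\beta\langle u,h_i\rangle+E_i$, where
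$$|E_i|\le C\ell\Big(\frac{|S|\,\ell\tau}{\sqrt m}+\delta\sqrt{|S|}\Big)\le C\ell^3\tau^{3/2}\sqrt m=O(1/\ell).$$
The last step uses $m\delta^3\le\ell^{-8}$.

The loss does not increase, so $|f_i-f_i^0|\le C\ell$. Hence $|\langle u,h_i\rangle|\le C\ell/m<\tau/\sqrt m$, and the second stopping condition never occurs first.

Finally, $\sqrt\beta\,\|u\|\le\|W-W^0\|_F\le2$, and (6.1) gives $|\langle v,f^0\rangle|\le C\ell\delta$. Therefore
$$|\langle v,f\rangle|\le C\ell\delta+2\sqrt m\,\|Hv\|+O(1/\ell)\le1.$$
Since $\langle v,y\rangle=-2$ and $\|v\|^2=6$, this gives $F\ge1/12$. The matrix $W-W^0$ has rank at most $3$, so the flow leaves the spectral ball of radius $1$ before its Frobenius distance reaches $2$. ∎

*Proof of Theorem 3(b).* Use four inputs, and choose a unit vector $v$ with $\sum_iv_ix_i=0$. The last coordinate gives $\sum_iv_i=0$. The labels $y_i=1+\delta v_i/2$ are $1$-Lipschitz, and $\langle v,y\rangle=\delta/2$.

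A Gaussian hyperplane separates two vectors with probability equal to their angle divided by $\pi$. Since $m\delta\le c$, the following all hold with probability at least $1/2$ over $A$ and $W^0$:

- Every row of $A$ and of $W^0$ has the same sign on all four samples. In particular, $Hv=0$.
- Every $|g^0_{ik}|$ is at least $cm^{-3/2}$, and at least $m/3$ rows of $W^0$ are active.
- $\|h^0_{i,1}\|\in[\frac12,2]$ and $\|h^0_{i,1}-h^0_{j,1}\|\le C\delta$.

Given this, $f_1^0$ is a centered Gaussian of constant variance. So $|f_1^0-1|\le1/(\ell^2\sqrt m)$ with probability at least $c/(\ell^2\sqrt m)$.

W.h.p. we also have $|B_k|\le\ell$, $|f_i^0-f_1^0|\le C\ell\delta$ and $\beta\ge m/4$, where $\beta$ now sums $B_k^2$ over all active rows. All these events hold together with probability at least $1/m$. On them, $\|r(W^0)\|\le C/(\ell^2\sqrt m)$.

Until some sign changes, inactive rows do not move, and active rows satisfy
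$$|g_{ik}-g_{ik}^0|=\frac{|B_k|\,|f_i-f_i^0|}{\beta}\le\frac{C}{\ell\,m^{3/2}}<cm^{-3/2}.$$
So no sign ever changes. At every time, the outputs $f_i$ are then the values of one linear function at the points $h_i$. Since $Hv=0$, we have $\langle v,f\rangle=0$, and therefore $F\ge\delta^2/8$. ∎
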